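# A SHORT PROOF OF THE CRITERION FOR NARROWING THE DUALITY GAP OF THE EXTENDED CELIS–DENNIS–TAPIA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an extended Celis–Dennis–Tapia (CDT) problem that satisfies the Slater condition and has a positive duality gap. Yuan, Wang, Ai, and Shuai proved that splitting the problem along a hyperplane, with one second-order-cone (SOC) constraint on each side, improves the semidefinite bound exactly when the hyperplane crosses the open optimal line segment. We give a short, self-contained proof. The gap forces an affine section of the unit ball or sphere to be disconnected, so that section is a pair of points. This produces both the optimal segment and the unique solution of the semidefinite relaxation, without assuming the Ai–Zhang characterization of the gap. Under the same hypotheses, we also reprove two exactness theorems of those authors for crossing hyperplanes. In the first, the second constraint is a product of two affine functions, one of which defines the hyperplane. In the second, the problem is classical and its two constraints cut the same set out of the hyperplane.

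**Key words.** quadratically constrained quadratic programming, CDT problem, second-order cone, SDP relaxation, duality gap

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction.

The subject of this paper is the extended CDT problem

$$
\begin{array}{lll}
(QP)&\text{minimize}& q_0(d)=d^TQ_0d+2b_0^Td\\
&\text{subject to}& q_1(d)=\|d\|^2-1\le 0,\\
&& q_2(d)=d^TQ_1d+2b_1^Td+c_1\le 0,
\end{array}
$$

where $d\in\mathcal R^n$ and $Q_0,Q_1$ are arbitrary symmetric matrices. The classical case, with $q_2$ convex, arose in the trust region method of Celis, Dennis, and Tapia [5].

Strong duality can fail for $(QP)$, as Y. Yuan [13] showed. Under the Slater condition, Ai and Zhang [2] characterized this failure by Property $\mathcal I'$, which singles out two points of the unit sphere. Their test was extended by Cheng and Martins [6] and by Ai, Liang, and Yuan [1]. These three proofs use rank-one decompositions and construct a rank-one optimal solution in each of several cases.

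SOC constraints were used to strengthen semidefinite programming (SDP) relaxations of trust region problems by Sturm and Zhang [10] and by Burer and Anstreicher [4]. Yuan, Wang, Ai, and Shuai [12] determined when one such constraint narrows a positive gap. Their main result [12, Theorem 3.5] says that, under the Slater condition, this happens if and only if the corresponding hyperplane crosses the open segment between the two Ai–Zhang points. Wang [11] later studied a similar question for two intersecting linear cuts.

The proof in [12] starts from the Ai–Zhang theorem. It then proves a separate uniqueness theorem for the SDP solution by comparing rank-one decompositions, and tests that solution against the cone. We keep the final test, in the form of a single identity, and replace everything before it by one connectedness argument. No case analysis on ranks, comparison of decompositions, or duality theory for the SOC relaxations is needed. The only outside tools are the spectral theorem, separation of convex sets in $\mathcal R^3$, and elementary compactness and connectedness.

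Several ingredients are known. Lemma 2.2 is a weak form of the Sturm–Zhang decomposition [10], and its proof is the random-sign argument used for the S-lemma by Ben-Tal and Nemirovski [3]. The description of trust region minimizers as an affine section of a ball or sphere is classical [8]. The picture of two Lagrangian minimizers on opposite sides of the second constraint appears in [2], in [9] for a linear constraint, and in the work of Consolini and Locatelli [7] on the classical problem. We claim no priority for that picture. Our contribution is the short argument that derives it together with the uniqueness of the SDP solution, and so proves the criterion from first principles.

Section 2 finds the solution of the SDP relaxation, and section 3 deduces the criterion. Section 4, which is not needed for the criterion, treats the two exactness theorems.

We write $A\bullet B=\operatorname{tr}AB$ for symmetric matrices. The optimal value of a problem $(*)$ is $v(*)$, which is $+\infty$ for an infeasible minimization problem. Coordinates in $\mathcal R^{n+1}$ are numbered from $0$, and $SOC=\{(t,w):\|w\|\le t\}$. The Slater condition means that $q_1(d)<0$ and $q_2(d)<0$ for some $d$.

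## 2. Preliminaries on the SDP relaxation.

Put

$$
x(d)=\begin{bmatrix}1\\ d\end{bmatrix},\qquad X(d)=x(d)x(d)^T,
$$

$$
M_0=\begin{bmatrix}0&b_0^T\\ b_0&Q_0\end{bmatrix},\qquad
M_1=\begin{bmatrix}-1&0^T\\ 0&I\end{bmatrix},\qquad
M_2=\begin{bmatrix}c_1&b_1^T\\ b_1&Q_1\end{bmatrix},
$$

so that $q_i(d)=M_i\bullet X(d)$. The SDP relaxation of $(QP)$ is

$$
(SP)\qquad \min\ M_0\bullet X\quad\text{s.t.}\quad M_1\bullet X\le0,\quad M_2\bullet X\le 0,\quad X_{00}=1,\quad X\succeq0 .
$$

Its feasible set is compact, since $\operatorname{tr}X=M_1\bullet X+2\le2$ there. The Lagrangian dual of $(QP)$ is

$$
(QD)\qquad \sup_{y_1,y_2\ge0}\ \inf_{d}\ \bigl(q_0(d)+y_1q_1(d)+y_2q_2(d)\bigr),
$$

and a *positive duality gap* means $v(QP)>v(QD)$.

**Definition 2.1** (see [2]). *Multipliers $y_1,y_2$ have Property $\mathcal I'$ if*

1. *$y_1>0$ and $y_2>0$;*
2. *$H=Q_0+y_1I+y_2Q_1$ is positive semidefinite of rank $n-1$;*
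3. *the system $Hd+b_0+y_2b_1=0$ has solutions $\hat d_1,\hat d_2$ on the unit sphere with $q_2(\hat d_1)<0<q_2(\hat d_2)$.*

The *open optimal line segment* is $l_\lambda=\{(1-\lambda)\hat d_1+\lambda\hat d_2:0<\lambda<1\}$. Its existence and uniqueness are part of Theorem 2.3.

**Lemma 2.2.** *Let $G$ be symmetric, $X\succeq0$, and $G\bullet X\le0$. Then $X$ is a finite sum of matrices $\xi\xi^T$ with $\xi\ne0$ and $\xi^TG\xi\le0$. In particular, every feasible solution of $(SP)$ has the form*

$$
X=\sum_jp_jX(d_j),\qquad p_j>0,\quad \sum_jp_j=1,\quad \|d_j\|\le1. \tag{2.1}
$$

*Proof.* Write $X=VV^T$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $V^TGV$ is diagonal. For every vector $\varepsilon$ with entries $\pm1$,

$$
(V\varepsilon)^TG(V\varepsilon)=\operatorname{tr}V^TGV=G\bullet X\le0 .
$$

The average of $(V\varepsilon)(V\varepsilon)^T$ over all $\varepsilon$ is $VV^T=X$. Rescaling and discarding zero terms gives the first claim.

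Now take $G=M_1$. A nonzero $\xi$ with $\xi^TM_1\xi\le0$ is a multiple of some $x(d)$ with $\|d\|\le1$. The resulting weights sum to $X_{00}=1$. ∎

**Theorem 2.3.** *Let $(QP)$ satisfy the Slater condition and have a positive duality gap. Then $v(QP)>v(SP)$, multipliers with Property $\mathcal I'$ exist, and all such multipliers give the same points $\hat d_1,\hat d_2$. Moreover, $(SP)$ has exactly one optimal solution, and it has the form*

$$
\hat X=\alpha X(\hat d_1)+\beta X(\hat d_2),\qquad \alpha,\beta>0 . \tag{2.2}
$$

*Proof.* Write $v=v(SP)$.

*Step 1: multipliers.* The convex set

$$
\{(M_0\bullet X-v,\ M_1\bullet X,\ M_2\bullet X):X\succeq0,\ X_{00}=1\}
$$

misses the open negative orthant of $\mathcal R^3$. Separate the two sets and take $X=X(d)$. This gives a nonzero $(y_0,y_1,y_2)\ge0$ with $y_0(q_0-v)+y_1q_1+y_2q_2\ge0$ on $\mathcal R^n$. A Slater point shows that $y_0>0$, so after scaling,

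$$
g:=q_0-v+y_1q_1+y_2q_2\ge0\quad\text{on }\mathcal R^n .
$$

Hence $v(QP)>v(QD)\ge v$. Define

$$
S=\{d:\ g(d)=0,\ \ q_1(d)\le0,\ \ y_1q_1(d)=0\}.
$$

On $S$ we have $q_0=v-y_2q_2$, whereas $q_0>v$ at every feasible point of $(QP)$. Therefore

$$
d\in S,\quad q_2(d)\le0\quad\Longrightarrow\quad y_2>0,\quad q_2(d)<0. \tag{2.3}
$$

*Step 2: $S$ is disconnected.* Take any optimal solution $X$ of $(SP)$ and any representation (2.1) of it. Then

$$
0=M_0\bullet X-v=\sum_jp_j\,g(d_j)+\sum_jp_j\bigl(-y_1q_1(d_j)\bigr)+\bigl(-y_2M_2\bullet X\bigr).
$$

Every term is nonnegative. So every $d_j$ lies in $S$, and $y_2M_2\bullet X=0$.

Since $\sum_jp_jq_2(d_j)=M_2\bullet X\le0$, some $d_j$ has $q_2(d_j)\le0$. By (2.3), this inequality is strict and $y_2>0$. Thus $\sum_jp_jq_2(d_j)=0$, and $q_2$ is positive at another of the points. So $q_2$ takes both signs on $S$, while by (2.3) it has no zero there. Hence $S$ is disconnected.

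*Step 3: $S$ is a pair of points.* The quadratic $g$ has minimum $0$. Therefore $H=Q_0+y_1I+y_2Q_1\succeq0$, and the zero set of $g$ is the affine space

$$
N=\{d:Hd+b_0+y_2b_1=0\}.
$$

If $y_1=0$, then $S$ is the intersection of $N$ with the unit ball, which is connected. So $y_1>0$, and $S$ is the intersection of $N$ with the unit sphere. This is a sphere in $N$, and a sphere is disconnected only when it consists of two points on a line. Thus $\operatorname{rank}H=n-1$ and $S=\{\hat d_1,\hat d_2\}$ with $q_2(\hat d_1)<0<q_2(\hat d_2)$. This is Property $\mathcal I'$.

By Step 2, every optimal $X$ equals $\alpha X(\hat d_1)+\beta X(\hat d_2)$, where

$$
\alpha+\beta=1,\qquad \alpha q_2(\hat d_1)+\beta q_2(\hat d_2)=0.
$$

These equations have a unique solution, and it is positive. This proves (2.2).

*Step 4: independence of the multipliers.* Let any multipliers with Property $\mathcal I'$ be given, with points $d_1',d_2'$. Their Lagrangian attains its minimum $\mu$ at both points. Averaging it over (2.2) gives $v\ge\mu$. The convex combination $X'$ of $X(d_1')$ and $X(d_2')$ with $M_2\bullet X'=0$ also has $M_1\bullet X'=0$, and hence $M_0\bullet X'=\mu$. So $X'$ is optimal for $(SP)$. By Step 2, $d_1',d_2'\in S$, and the signs of $q_2$ give $d_i'=\hat d_i$. ∎

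## 3. Narrowing the gap with one SOC constraint.

Let $a=[c_2,\ b_2^T]^T$ with $b_2\ne0$, and put $\ell(d)=a^Tx(d)=b_2^Td+c_2$. Let $(QP(a))$ be $(QP)$ with the added constraint $\ell(d)\ge0$, and let $\Omega(a)$ be its feasible set. For $d\in\Omega(a)$ we have $X(d)a=\ell(d)x(d)\in SOC$. So $(QP(a))$ has the relaxation

$$
(SOCP(a))\qquad \min\ M_0\bullet X\quad\text{s.t.}\quad X\text{ is feasible for }(SP),\quad Xa\in SOC .
$$

We say that the hyperplane $\ell=0$ *crosses* $l_\lambda$ if $\ell(\hat d_1)\ell(\hat d_2)<0$.

**Note 3.1.** This is the sense in which "intersects" is used in the proof of [12, Theorem 3.5] and in the display after [12, (3.9)]. A hyperplane that contains the whole segment must be excluded, since it gives $\hat Xa=0$ and hence no improvement.

**Theorem 3.1** (Theorem 3.5 of [12]). *Let $(QP)$ satisfy the Slater condition and have a positive duality gap. For every $a=[c_2,\ b_2^T]^T$ with $b_2\neq0$,*

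$$
\min\{v(SOCP(a)),\,v(SOCP(-a))\}>v(SP)
$$

*if and only if the hyperplane $\ell=0$ crosses $l_\lambda$. The same holds under the convention of [12, (3.8)], which replaces $v(SOCP(\pm a))$ by $v(QP(\pm a))$ when $\Omega(\pm a)$ has empty interior.*

*Proof.* By (2.2),

$$
\hat Xa=\begin{bmatrix}s+t\\ s\hat d_1+t\hat d_2\end{bmatrix},\qquad s=\alpha\ell(\hat d_1),\quad t=\beta\ell(\hat d_2).
$$

Since $\hat d_1$ and $\hat d_2$ are unit vectors,

$$
(s+t)^2-\|s\hat d_1+t\hat d_2\|^2=st\,\|\hat d_1-\hat d_2\|^2 .
$$

Hence $\hat Xa\in SOC$ if and only if $s,t\ge0$. The feasible set of $(SOCP(a))$ is a compact subset of that of $(SP)$. Its optimal value therefore equals $v(SP)$ if it contains the unique minimizer $\hat X$, and is larger otherwise. Thus

$$
v(SOCP(a))=v(SP)\iff \ell(\hat d_1)\ge0\ \text{ and }\ \ell(\hat d_2)\ge0. \tag{3.1}
$$

Applying (3.1) to $a$ and to $-a$ proves the first assertion.

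For the convention, note that a substituted value is at least $v(QP)>v(SP)$. So it suffices to show that a side satisfying (3.1) has nonempty interior. A point of $l_\lambda$ near $\hat d_1$ then has $q_1<0$, $q_2<0$, and $\ell\ge0$. Adding a small positive multiple of $b_2$ makes all three inequalities strict. ∎

## 4. Exact relaxation for two classes of CDT problems.

Suppose first that $q_2=-\ell\ell'$ with $\ell,\ell'$ affine. Under the hypotheses of Theorem 2.3, $q_2(\hat d_1)q_2(\hat d_2)<0$. So exactly one of the two factors defines a crossing hyperplane, and we may call that factor $\ell$.

Suppose instead that the problem is classical, with $q_2(d)=\|A^Td+f\|^2-1$. Following [12], let $(CDTSP(a))$ be $(SOCP(a))$ with the further constraint

$$
BXa\in SOC,\qquad B=\begin{bmatrix}1&0^T\\ f&A^T\end{bmatrix}.
$$

This is still a relaxation of $(QP(a))$.

The next theorem contains [12, Theorems 4.2 and 5.2] and needs no Slater condition on the subproblems. The splitting (4.1) comes from [10] and is also used in [12].

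**Theorem 4.1.** *Let $(QP)$ satisfy the Slater condition and have a positive duality gap, and let $\ell=0$ cross $l_\lambda$.*

(i) *If $q_2=-\ell\ell'$ with $\ell'$ affine, then $v(SOCP(\pm a))=v(QP(\pm a))$.*

(ii) *If $q_2(d)=\|A^Td+f\|^2-1$ and the sets $\{q_1\le0,\ \ell=0\}$ and $\{q_2\le0,\ \ell=0\}$ coincide, then $v(CDTSP(\pm a))=v(QP(\pm a))$.*

*In each case the smaller of the two relaxation values is $v(QP)$.*

*Proof.* The hypotheses are symmetric in $\pm a$, so we treat $a$. If the relaxation is infeasible, both values are $+\infty$. Otherwise let $X$ be an optimal solution of it. Call a vector *admissible* if it is zero or a multiple of $x(d)$ with $d\in\Omega(a)$. It suffices to write $X$ as a sum of matrices $\xi\xi^T$ with $\xi$ admissible. Indeed, $X$ is then a convex combination of matrices $X(d)$ with $d\in\Omega(a)$, so $M_0\bullet X\ge v(QP(a))$.

At least one SOC constraint holds at the boundary of its cone. Otherwise $X$ would be a local, hence global, minimizer of the convex problem $(SP)$. This would give $X=\hat X$, whereas $\hat Xa\notin SOC$ by the proof of Theorem 3.1.

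Put $z=Xa/\sqrt{a^TXa}$, or $z=0$ if $Xa=0$. By the Cauchy–Schwarz inequality,

$$
X=zz^T+Y,\qquad Y\succeq0,\qquad Ya=0. \tag{4.1}
$$

Since $z\in SOC$ and $a^Tz\ge0$, the vector $z$ is admissible as soon as $z^TM_2z\le0$. Since $a^TYa=0$, every term of a decomposition $Y=\sum\xi\xi^T$ satisfies $a^T\xi=0$.

(i) Here $z^TM_1z=0$, so $M_1\bullet Y\le0$. By Lemma 2.2, $Y=\sum\xi\xi^T$, where each $\xi$ is a multiple of some $x(d)$ with $\|d\|\le1$ and $\ell(d)=0$. These points have $q_2(d)=0$. So each $\xi$ is admissible and $M_2\bullet Y=0$. Consequently $z^TM_2z=M_2\bullet X\le0$, and $z$ is admissible too.

(ii) Here $Bz\in SOC$ gives $z^TM_2z\le0$, so $z$ is admissible. The boundary constraint gives $z^TM_kz=0$ for some $k\in\{1,2\}$, whence $M_k\bullet Y\le0$. By Lemma 2.2, $Y=\sum\xi\xi^T$ with $\xi\neq0$, $\xi^TM_k\xi\le0$, and $a^T\xi=0$.

Let $\Sigma\subseteq\Omega(a)$ be the common section in the hypothesis. It is bounded, and it is nonempty because it contains the point where the hyperplane crosses $l_\lambda$. Suppose that some $\xi$ has the form $(0,w)$. Then $k=2$, $A^Tw=0$, and $b_2^Tw=0$, so $\Sigma$ contains a line in the direction $w$. This is impossible. Thus each $\xi$ is a multiple of some $x(d)$ with $d\in\Sigma$, and is admissible.

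The last assertion follows from $v(QP)=\min\{v(QP(a)),v(QP(-a))\}$. ∎
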